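# A conditional Gaussian graphical model under unrestricted epistasis: estimation without genotypes and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In genetical genomics, a gene network is usually estimated by adjusting expression levels for markers, so its accuracy rests on a correct and well-estimated model of the genetic effects. We study the conditional Gaussian graphical model when these effects are arbitrary functions of the genotype, each gene has at most $K$ distinct genotypic means, and no rare genotype has an outsized effect. Interactions may have any order, and linkage and pleiotropy are unrestricted. We give a polynomial-time estimator that uses expression data alone. From $n$ subjects it estimates every entry of the conditional concentration matrix of $p$ genes at the rate $(\log p/n)^{1/(2K)}$. It adapts to $K$, and it attains the oracle rate $(\log p/n)^{1/2}$ when the genotypic means are separated. We prove that the first rate is minimax optimal, and that it stays optimal when all genotypes are supplied if a gene may depend on $2\log_2 n+O(1)$ loci. With a bounded number of loci per gene, exhaustive search over the markers restores the oracle rate. However, under the sparse parity with noise hypothesis, no estimator with a given polynomial running time improves on expression alone once that number is large enough. This determines the statistical–computational gap up to constants.

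*Key words and phrases:* eQTL, epistasis, Gaussian graphical model, method of moments, minimax rate, statistical–computational gap.

## 1. Introduction

A genetical genomics study records the genotypes and expression levels of each subject. One of its aims is a network describing how the genes depend on one another. The usual description is a Gaussian graphical model, whose edges are the nonzero entries of the concentration matrix [Friedman, Hastie and Tibshirani (2008)]. Genetic variation distorts this description, because a locus acting on two genes correlates them whether or not they are adjacent in the network.

Yin and Li (2011) addressed this with the conditional Gaussian graphical model (*cGGM*), in which the mean expression is a sparse linear function of the markers and the network is read from the errors; see also Rothman, Levina and Zhu (2010). Later work gave convergence rates in higher dimensions [Cai et al. (2013)], efficient inference for single edges [Chen et al. (2016)] and guarantees for nonconvex algorithms [Lv, Cui and Liu (2021)]. All of these results assume a linear mean, and all reach the network by estimating that mean.

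Yin and Li motivated their model by the concern that a complex genetic architecture, including gene–gene interactions, can spoil inference about the network. A linear mean does not meet this concern. Interactions are common in the yeast cross that they analyzed [Brem et al. (2005)]. An interaction without marginal effects passes through a linear adjustment untouched, and an exhaustive search for interactions of order $s$ among $q$ markers takes time of order $q^s$. Existing latent variable methods do not fill the gap. They need confounding of low rank [Chandrasekaran, Parrilo and Willsky (2012), Wang, Franks and Oh (2021)] or with a special support [Janzamin and Anandkumar (2014)]. From covariances alone, even confounding that is independent across genes can make the graph unidentifiable [Katiyar, Hoffmann and Caramanis (2019), Zahin et al. (2022)].

In this paper we determine what an unknown architecture costs. We show that the network can be recovered without estimating the architecture and without seeing any genotypes. If each gene has at most $K$ genotypic means and the edges have size at least $\kappa$, then of order $\kappa^{-2K}\log p$ subjects are necessary and sufficient. The exponent depends only on the number of means of a single gene, although the expression vector may be a mixture with exponentially many components. We then show that, in the worst case over epistatic architectures, genotypes cannot lower this sample size in polynomial time, subject to a standard hardness hypothesis.

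The closest earlier work concerns normal mixtures. Lindsay (1989) estimated the common variance of a univariate $K$-component mixture from deconvolved moment matrices, and Wu and Yang (2020) obtained the rate $n^{-1/(2K)}$ for it. Multivariate moment methods and identifiability were studied by Lindsay and Basak (1993) and Agostini, Améndola and Ranestad (2021). Arora et al. (2012) treated independent non-Gaussian sources in unknown Gaussian noise. A network depends on covariances between genes, and a pair of genes can have $K^2$ joint means. Applying the univariate theory to sums of two genes therefore gives only $n^{-1/(2K^2)}$. Our main technical result, Proposition 1, replaces $K^2$ by $K$. Our lower bounds use Gaussian quadrature as in Wu and Yang (2020), and a rejection sampling reduction in the style of Brennan, Bresler and Huleihel (2018).

Section 2 describes the model and the estimator, and Section 3 states the theoretical results. Section 4 works through an example, and Section 5 discusses limitations. The proofs are in the supplementary material at the end of the paper.

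## 2. The *cGGM* with unrestricted epistasis and moment-based estimation

### 2.1. The model

We have $n$ independent copies of $(\mathbf y,\mathbf x)$, where $\mathbf y$ holds the expression levels of $p\ge2$ genes and $\mathbf x$ holds the genotypes at $q$ markers. Suppose that

$$
\mathbf y\mid\mathbf x\sim\mathcal N(\mathbf g(\mathbf x),\Sigma),\qquad \Theta=\Sigma^{-1}. \tag{1}
$$

Genes $i$ and $j$ are adjacent when $\theta_{ij}\ne0$. The model of Yin and Li (2011) is the case $\mathbf g(\mathbf x)=\Gamma\mathbf x$.

Write $g_i=g_i(\mathbf x)$ and let $K_i$ be the number of values that $g_i$ takes. Let $\|\cdot\|_\infty$ be the largest absolute entry of a matrix and $|\!|\!|\cdot|\!|\!|_\infty$ its largest absolute row sum. We use the following conditions, for every gene $i$:

- **(C1)** $K_i\le K$.
- **(C2)** $|g_i-Eg_i|\le B\,\mathrm{sd}(g_i)$ almost surely.
- **(C3)** $|g_i|\le M$, $\sigma_{ii}\le M$ and $|\!|\!|\Theta|\!|\!|_\infty\le M$.

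Any function of $s$ binary loci satisfies (C1) with $K=2^s$. Condition (C2) holds with $B=\pi^{-1/2}$ if every value of $g_i$ has frequency at least $\pi$. It also allows arbitrarily rare values, provided that they are not outliers. Nothing is assumed about the dependence between markers, the number of genes that a locus affects, or the shape of the graph.

### 2.2. Deconvolved moment matrices

For a symmetric $2\times2$ matrix $A$, define an operator on polynomials $f(u,v)$ by

$$
T_A=\exp\{\tfrac12(a_{11}\partial_u^2+2a_{12}\partial_u\partial_v+a_{22}\partial_v^2)\}.
$$

The series terminates, and $T_AT_{A'}=T_{A+A'}$. If $A$ is positive semidefinite, then $T_Af(z)=Ef(z+W)$ with $W\sim\mathcal N(0,A)$. Let $\Sigma^{ij}$ be the conditional covariance matrix of $(y_i,y_j)$, where $i=j$ is allowed. By (1),

$$
E(T_{-A}f)(y_i,y_j)=E(T_{\Sigma^{ij}-A}f)(g_i,g_j). \tag{2}
$$

Fix an upper bound $\bar K$ on the $K_i$. Let $H^*(A)$ be the matrix indexed by the monomials of degree at most $\bar K$, with $(f,h)$ entry $E\{T_{-A}(fh)\}(y_i,y_j)$. By (2), $H^*(\Sigma^{ij})$ is the moment matrix of $(g_i,g_j)$. It is positive semidefinite, and its columns $1,u,\ldots,u^{K_i}$ are linearly dependent, as are its columns $1,v,\ldots,v^{K_j}$.

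Let $H(A)$ be the same matrix computed from estimated moments. For a tolerance $\varepsilon$, let $\mathcal F_k$ be the set of $A$ with $\|A\|_\infty\le M$ such that:

- the smallest eigenvalue of $H(A)$ is at least $-\varepsilon$;
- the submatrix formed by the columns $1,u,\ldots,u^k$ has smallest singular value at most $\varepsilon$, and so does the one formed by the columns $1,v,\ldots,v^k$.

These sets increase with $k$.

### 2.3. An algorithm that uses expression data alone

1. For each $i\le j$, estimate $Ey_i^ay_j^b$, $a+b\le2\bar K$, by the median of the sample means in $N_0=\lceil32\log\{(2\bar K+1)p\}\rceil$ disjoint groups of $\lfloor n/N_0\rfloor$ subjects.
2. For $k=1,\ldots,\bar K$ in turn, search a grid of mesh $c_1\varepsilon$ for a point $A\in\mathcal F_k$. At the first one found, set $\hat\sigma_{ij}=\hat\sigma_{ji}=a_{12}$. Use zero if none is found.
3. Let the $j$th column of $\hat\Theta$ minimize $\|\hat\Sigma w-e_j\|_\infty$ subject to $\|w\|_1\le M$, where $e_j$ is the $j$th coordinate vector.
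4. For $i<j$, declare an edge when $|\hat\theta_{ij}|>\kappa/2$.

Step 3 is a variant of the CLIME program of Cai, Liu and Luo (2011). The total cost is $O(p^2n^{3/2})$ operations on matrices of fixed size, together with $p$ linear programs. It does not depend on the number of markers.

### 2.4. Tuning parameter selection

We take $\varepsilon=C_1(\log p/n)^{1/2}$. The constant $C_1$ is sufficiently large and $c_1$ is sufficiently small, both depending only on $\bar K$ and $M$. The number $\kappa$ is the smallest edge size of interest. The algorithm needs no knowledge of $B$, of the $K_i$ or of the spacing of the genotypic means.

## 3. Theoretical properties

### 3.1. Convergence rates without genotypes

Call $g_i$ *$\gamma$-separated* if its values are at least $\gamma$ apart and each has probability at least $\gamma$.

**Theorem 1.** *Assume (C3), $K_i\le\bar K$ for all $i$, and $n\ge N_0$. With probability at least $1-p^{-2}$, the following hold for all $i,j$ simultaneously.*

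*(a) Under (C2),*
$$
|\hat\sigma_{ij}-\sigma_{ij}|\le C\Big(\frac{\log p}{n}\Big)^{1/\{2\max(K_i,K_j)\}},
$$
*where $C$ depends only on $\bar K$, $B$ and $M$. Without (C2), the bound holds with the exponent halved.*

*(b) If $g_i$ and $g_j$ are $\gamma$-separated, then $|\hat\sigma_{ij}-\sigma_{ij}|\le C(\log p/n)^{1/2}$, where $C$ depends only on $\bar K$, $\gamma$ and $M$.*

*Moreover, $\|\hat\Theta-\Theta\|_\infty\le2M^2\|\hat\Sigma-\Sigma\|_\infty$.*

Suppose that all edges have $|\theta_{ij}|\ge\kappa$. Under (C1)–(C3), the graph is then recovered exactly once $n\ge C\kappa^{-2K}\log p$. Under separation, $n\ge C\kappa^{-2}\log p$ suffices, which is the order needed when $\mathbf g$ is known.

### 3.2. What genotypes add

Now let $\mathbf x\in\{-1,1\}^q$ be observed, and let each $g_i$ depend on at most $s$ markers. Fit each gene by least squares over all functions of all sets of $s$ markers. Apply step 3 to the average cross-products of the residuals, and call the result $\tilde\Theta$. The following benchmark has a standard proof.

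**Theorem 2.** *Under (C3), with probability at least $1-p^{-2}$,*
$$
\|\tilde\Theta-\Theta\|_\infty\le C\Big\{\Big(\frac{\log p}{n}\Big)^{1/2}+\frac{2^s+s\log q+\log p}{n}\Big\},
$$
*where $C$ depends only on $M$.*

This estimator examines about $q^s$ sets of markers. To decide whether such a search can be avoided, we use a standard hypothesis from learning theory [Feldman et al. (2009)]. The known algorithms for this problem take time $q^{\Omega(k)}$; see Valiant (2015).

**Sparse parity hypothesis.** Let $\mathbf x$ be uniform on $\{-1,1\}^q$ and let $S$ be a uniformly random $k$-subset of the coordinates, fixed across samples. Let $\xi$ be an independent sign with $P(\xi=-1)=1/4$. For every $d$ there is a $k$ such that, for all large $q$, no randomized algorithm running in time $q^d$ distinguishes samples of $(\mathbf x,\xi\prod_{r\in S}x_r)$ from samples of $(\mathbf x,\text{an independent fair sign})$ with advantage $q^{-d}$. Algorithms may depend on $q$.

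For $s\le q$, let $\mathcal M$ be the class of models satisfying (C1)–(C3) in which $\mathbf x$ is uniform on $\{-1,1\}^q$, each $g_i$ depends on at most $s$ markers, and every edge has $|\theta_{ij}|\ge\kappa$. An estimator *fails* if, at some model in $\mathcal M$, it returns the correct graph with probability less than $1/2$.

**Theorem 3.** *For every $K\ge1$ there are positive constants $B_0,c_0,C_0$ with the following property. Let $B\ge B_0$, $M\ge2$, $p\ge64$, $n\ge\log p$ and*
$$
\kappa\le c_0(\log p/n)^{1/(2K)}.
$$

*(a) If $s\ge C_0$ and $q\ge C_0p$, every estimator that sees only expression data fails.*

*(b) If $2^s\ge C_0n^2$, every estimator fails, even when it sees all genotypes.*

*(c) Assume the sparse parity hypothesis. For every $d\ge1$ there is a constant $s_0(K,d)$ such that the following holds for $s\ge s_0$ and all large $q$. If $q^{1/d}\le n\le q^d$ and $p\le q^d$, every estimator running in time $q^d$ fails, even when it sees all genotypes.*

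An entrywise error below $\kappa/2$ determines the graph, so these are also lower bounds for estimating $\Theta$. Table 1 collects the results.

**Table 1.** *Order of the sample size for exact graph recovery, with $K$, $B$ and $M$ fixed*

| Data | Loci per gene | Computation | Sample size | Status |
|---|---|---|---|---|
| Expression | Unrestricted | Any | $\kappa^{-2K}\log p$ | Sharp |
| With genotypes | At least $2\log_2n+O(1)$ | Any | $\kappa^{-2K}\log p$ | Sharp |
| With genotypes | A large constant | Polynomial | $\kappa^{-2K}\log p$ | Sharp under the hypothesis |
| With genotypes | A constant | Any | $\kappa^{-2}\log p+\kappa^{-1}\log q$ | Sufficient |

## 4. An example with two-locus epistasis

Let $\mathbf x$ be uniform, and take $g_1=\alpha x_1x_2$ and $g_2=\beta x_1x_2$ with $\alpha\neq0$. Both genes are uncorrelated with every marker. A linear adjustment therefore removes nothing, and the residual covariance is $\sigma_{12}+\alpha\beta$.

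The Gaussian errors do not contribute to the fourth cumulants $k_{40}=-2\alpha^4$ and $k_{31}=-2\alpha^3\beta$ of $(y_1,y_2)$. Hence

$$
\sigma_{12}=\operatorname{Cov}(y_1,y_2)+k_{31}/(-2k_{40})^{1/2}.
$$

For fixed $\alpha$, this gives a root-$n$ estimator, as in Theorem 1(b). If $\alpha=\beta=\tau$ is small, a false covariance of size $\tau^2$ is revealed only by cumulants of size $\tau^4$. This is the source of the rate $n^{-1/4}$ for $K=2$. The formula also shows that one should divide by the cumulant of the gene with the larger genetic variance. The general proof makes the same choice.

## 5. Conclusions and discussion

An unknown genetic architecture does not prevent recovery of the conditional network. Its cost is governed by the number of genotypic means per gene, and it arises from effects that are too weak or too rare to resolve. Pleiotropy and linkage do not affect the rate.

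The method can also protect a marker-based analysis. The proof of Theorem 1 shows that the interval spanned by $\{a_{12}:A\in\mathcal F_K\}$ contains $\sigma_{ij}$ and has length $O\{(\log p/n)^{1/(2K)}\}$, simultaneously for all pairs. On the same event, projecting a linear *cGGM* estimate of $\sigma_{ij}$ onto this interval never increases its error, and it bounds the damage from any interactions that were missed.

The results are theoretical and have limitations. Identification without genotypes relies on normality of the errors, and the constants grow quickly with $\bar K$. We therefore make no claim about studies with about a hundred subjects. The architectures in Theorem 3 are worst cases; for sparse additive architectures, genotypes do give the oracle rate in polynomial time [Chen et al. (2016)]. Theorem 3(c) is conditional, while all other results are not. Finally, without (C2) we have only placed the optimal exponent between $1/(4K)$ and $1/(2K)$.

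## Supplementary material: proofs

Throughout, $|f|$ is the Euclidean norm of the coefficients of a polynomial, and $f$ is a *unit* polynomial if $|f|=1$. The variables $Z,Z_1,Z_2$ are standard normal and independent of everything else. In S1 and S2, constants depend only on $\bar K$ and $M$, and on $B$ or $\gamma$ where these are assumed.

### S1. Stability of the covariance

**Proposition 1.** *Let $U$ and $V$ be bounded by $M$ in absolute value, each taking at most $K$ values. Let $\Delta$ be symmetric with $\|\Delta\|_\infty\le2M$. Put $\delta=\Delta_{12}$ and $L(f)=E(T_\Delta f)(U,V)$. Let $\eta>0$, and suppose there are unit polynomials $P(u)$ and $Q(v)$ of degree at most $K$ such that, for all $f$ of degree at most $K$,*
$$
L(f^2)\ge-\eta|f|^2,\qquad |L(Pf)|\le\eta|f|,\qquad |L(Qf)|\le\eta|f|. \tag{3}
$$
*Then:*

*(a) $|\delta|\le C\eta^{1/K}$ if $U$ and $V$ satisfy (C2);*

*(b) $|\delta|\le C\eta^{1/(2K)}$ in any case;*

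*(c) $|\delta|\le C\eta$ if $U$ takes exactly $K$ values and is $\gamma$-separated.*

The idea is that a nonzero $\delta$ forces all derivatives of $P$ to be small on the support of $U$. The next lemma shows that they cannot be too small at two distant points. For a univariate polynomial $R$ of degree at most $K$, put

$$
\Phi_R(z,\ell)=\sum_{j=0}^K\ell^j|R^{(j)}(z)|.
$$

**Lemma 1.** *(i) $ER(z+\ell Z)^2\asymp\Phi_R(z,\ell)^2$ for $\ell\ge0$.*

*(ii) If $|R|=1$ and $|z|,|z'|,\ell\le D:=M+(2M)^{1/2}$, then*
$$
\Phi_R(z,\ell)\,\Phi_R(z',\ell)\ge c\{\ell(\ell+|z-z'|)\}^K.
$$

*Proof.* Both sides of (i) are squared norms of the polynomial $w\mapsto R(z+\ell w)$, and all norms on a finite-dimensional space are equivalent.

For (ii), compactness gives $|R_1R_2|\asymp|R_1||R_2|$ for complex polynomials of bounded degree. Let $\rho_k$ be the complex roots of $R$. Factoring $R$, $R(z+\ell\,\cdot)$ and $R(z'+\ell\,\cdot)$ gives

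$$
\Phi_R(z,\ell)\Phi_R(z',\ell)\asymp\prod_k\frac{(\ell+|z-\rho_k|)(\ell+|z'-\rho_k|)}{(1+|\rho_k|)^2}.
$$

If $|\rho_k|>2D+1$, the $k$th factor is at least $1/4$. Otherwise its denominator is bounded. Its numerator is at least $\ell(\ell+|z-z'|/2)$, since $\rho_k$ is at distance at least $|z-z'|/2$ from one of the two points. There are at most $K$ factors and $\ell(\ell+|z-z'|)$ is bounded, so (ii) follows. ∎

*Proof of Proposition 1.* Assume $\delta\ne0$.

**Step 1: removing the diagonal of $\Delta$.** Let $A$ be positive semidefinite with $\|A\|_\infty\le2M$, and let $W\sim\mathcal N(0,A)$. By (3),

$$
L(T_Af^2)=E\,L\{f(\cdot+W)^2\}\ge-C\eta|f|^2\qquad(\deg f\le K). \tag{4}
$$

Write $\Delta_{ii}=\alpha_i-\beta_i$, where $\alpha_i$ and $\beta_i$ are the positive and negative parts. Put $U'=U+\alpha_1^{1/2}Z_1$ and $V'=V+\alpha_2^{1/2}Z_2$. Define

$$
L_0(f)=Ef(U',V'),\qquad L_1=L\circ T_{\operatorname{diag}(\beta_1,\beta_2)}=L_0\circ e^{\delta\partial_u\partial_v},
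$$

and write $\|f\|^2=L_0(f^2)$. By (4), $L_1(f^2)+C\eta|f|^2$ is a positive semidefinite quadratic form. The Cauchy–Schwarz inequality then gives, for $f,h$ of degree at most $K$ with bounded coefficients,

$$
|L_1(fh)|\le\{L_1(f^2)+C\eta\}^{1/2}\{L_1(h^2)+C\eta\}^{1/2}+C\eta. \tag{5}
$$

If $\Delta_{11}\ge0$, then $\|P\|^2=L(P^2)\le\eta$. If $\Delta_{11}<0$, then $U'=U$, and in Steps 1–3 we replace $P$ by a unit polynomial of degree at most $K$ that vanishes on the support of $U$. In either case $\|P\|^2\le\eta$. In the same way we may assume $\|Q\|^2\le\eta$. Lemma 1 with $z=z'$ and $\ell=\alpha_i^{1/2}$ now gives

$$
\alpha_1^K+\alpha_2^K\le C\eta. \tag{6}
$$

**Step 2: all derivatives of $P$ are small.** Put $\tilde v=v-EV$. Suppose that $\lambda\ge|\delta|^{1/2}$ satisfies

$$
\|R(u)\tilde v\|\le C\lambda\|R(u)\|\quad\text{for every polynomial }R. \tag{7}
$$

Let $\ell=|\delta|/\lambda$, so that $\ell\le\lambda$ and $\ell\le(2M)^{1/2}$. We claim that

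$$
E\,\Phi_P(U',\ell)^2\le C\eta. \tag{8}
$$

Let $\nu_j=\ell^j\|P^{(j)}\|$, which is zero for $j>K$, and let $\nu^*=\max_j\nu_j$. For $1\le j\le K$, take $f=P^{(j-1)}(u)$ and $h=P^{(j)}(u)\tilde v$. Both have degree at most $K$ and bounded coefficients. Expanding $e^{\delta\partial_u\partial_v}$ gives

$$
\begin{aligned}
L_1(f^2)&=\|P^{(j-1)}\|^2,\\
L_1(fh)&=L_0(fh)+\delta\|P^{(j)}\|^2+\delta L_0(P^{(j-1)}P^{(j+1)}),\\
L_1(h^2)&=\|h\|^2+4\delta L_0(hP^{(j+1)})+2\delta^2\{\|P^{(j+1)}\|^2+L_0(P^{(j)}P^{(j+2)})\}.
\end{aligned}
$$

Since $|\delta|=\ell\lambda$, the last identity and (7) imply $\ell^{2j}L_1(h^2)\le C\lambda^2(\nu^*)^2$. Multiply the middle identity by $\ell^{2j}/|\delta|=\ell^{2j-1}/\lambda$ and use (7) to obtain

$$
\nu_j^2\le\nu_{j-1}\nu_{j+1}+C\nu_{j-1}\nu_j+\frac{\ell^{2j-1}}{\lambda}|L_1(fh)|.
$$

Apply (5) to the last term. The numbers $\ell^{j-1}$ and $\ell^j/\lambda$ are bounded, so

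$$
\nu_j^2\le C(\nu_{j-1}+\eta^{1/2})(\nu^*+\eta^{1/2}).
$$

Thus the ratios $r_j=(\nu_j+\eta^{1/2})/(\nu^*+\eta^{1/2})$ satisfy $r_j^2\le Cr_{j-1}$ for $1\le j\le K$. One of $r_0,\ldots,r_K$ equals one, so $r_0\ge c$. Since $\nu_0\le\eta^{1/2}$, we get $\nu^*\le C\eta^{1/2}$, which proves (8).

**Step 3: parts (a) and (b).** By the independence of $Z_2$,

$$
\|R(u)\tilde v\|^2=E[R(U')^2\{(V-EV)^2+\alpha_2\}]. \tag{9}
$$

Hence (7) always holds with $\lambda=(2M)^{1/2}$. Apply Lemma 1(ii) with $z=z'=U'$ on the event $|Z_1|\le1$. Together with (8), it gives $\ell^{2K}\le C\eta$, which proves (b).

For (a), we may assume $\max(\alpha_1,\alpha_2)\le|\delta|$, since otherwise (6) gives the result. By symmetry we may also assume $\mathrm{sd}(U)\ge\mathrm{sd}(V)$. Then (9) and (C2) give (7) with

$$
\lambda=\max\{\mathrm{sd}(U),|\delta|^{1/2}\}.
$$

Let $(\tilde U,\tilde Z_1)$ be an independent copy of $(U,Z_1)$, and let $\tilde U'=\tilde U+\alpha_1^{1/2}\tilde Z_1$. Consider the event

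$$
\{U\ge\tilde U,\ \ 0\le Z_1\le1,\ \ -1\le\tilde Z_1\le0\}.
$$

On it, $|U'|,|\tilde U'|\le D$ and $|U'-\tilde U'|\ge|U-\tilde U|$. By (8), Lemma 1(ii), the symmetry of $(U,\tilde U)$ and Jensen's inequality,

$$
C\eta\ge E\{\Phi_P(U',\ell)\Phi_P(\tilde U',\ell)\}\ge c\,\ell^K(\ell+E|U-\tilde U|)^K.
$$

By (C2), $2\operatorname{Var}(U)=E(U-\tilde U)^2\le2B\,\mathrm{sd}(U)E|U-\tilde U|$, so $E|U-\tilde U|\ge\mathrm{sd}(U)/B$. Also $\ell+\mathrm{sd}(U)\ge\lambda$, because $\lambda$ equals either $\mathrm{sd}(U)$ or $\ell$. Therefore $C\eta\ge c(\ell\lambda)^K=c|\delta|^K$.

**Step 4: part (c).** We return to the polynomial $P$ in (3). Since $|\delta|\le2M$, we may assume that $\eta$ is smaller than any given constant. Put $t=\Delta_{11}$ and $T_t=e^{t\partial_u^2/2}$.

Let $P_0$ be a unit polynomial of degree $K$ vanishing on the support of $U$. Separation gives $EP_0'(U)^2\ge c$. By Lagrange interpolation, it also gives

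$$
\min_\pm|P\pm P_0|\le C\max_{z\in\operatorname{supp}U}|P(z)|. \tag{10}
$$

We first show that $|t|\le C\eta$. If $t\ge0$, Lemma 1(i) and (3) give $EP(U)^2+tEP'(U)^2\le C\eta$. Then (10) implies $EP'(U)^2\ge c$, and so $t\le C\eta$. If $t<0$, then for every $0\le r\le|t|$, inequality (4) with $A=\operatorname{diag}(|t|-r,0)$ gives

$$
-C\eta\le E(T_{-r}P_0^2)(U)=-rEP_0'(U)^2+O(r^2).
$$

Taking $r$ to be the smaller of $|t|$ and a small constant shows that $|t|\le C\eta$.

It now follows from (3) that $|EP(U)f(U)|\le C\eta|f|$ for univariate $f$ of degree at most $K$. Taking $f$ to be each Lagrange basis polynomial shows that $P=O(\eta)$ on the support of $U$. So $P=\pm P_0+O(\eta)$ by (10). Finally, (3) with $f=P'(u)v$ gives

$$
O(\eta)=E\{T_t(PP')(U)V\}+\delta E\{T_t(PP')'(U)\}=O(\eta)+\delta\{EP_0'(U)^2+O(\eta)\}.
$$

Hence $|\delta|\le C\eta$. ∎

### S2. Proof of Theorem 1

Each monomial in step 1 has bounded variance. By Chebyshev's inequality, each group mean is within $C(N_0/n)^{1/2}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is that close except with probability $e^{-N_0/8}$. There are at most $(2\bar K+1)^2p^2$ monomials, and $T_{-A}$ has bounded coefficients. So for large $C_1$, with probability at least $1-p^{-2}$, the matrices $H(A)$ and $H^*(A)$ differ by at most $\varepsilon/2$ in operator norm, for all pairs and all $\|A\|_\infty\le M$.

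Work on this event, fix a pair, and put $K=\max(K_i,K_j)$. The map $H^*$ is Lipschitz. For small $c_1$, both $\Sigma^{ij}$ and its nearest grid point therefore lie in $\mathcal F_K$. Step 2 thus stops at some $k\le K$, and the selected point lies in $\mathcal F_k\subseteq\mathcal F_K$.

By (2), every $A\in\mathcal F_K$ satisfies (3) with $(U,V)=(g_i,g_j)$, $\Delta=\Sigma^{ij}-A$ and $\eta=2\varepsilon$. Proposition 1 gives (a) and (b). For (b), take $U$ to be the gene with $K$ values.

Finally, let $r=\|\hat\Sigma-\Sigma\|_\infty$. The column $\theta_j$ is feasible in step 3, with objective at most $Mr$. Hence $\|\Sigma\hat\theta_j-e_j\|_\infty\le2Mr$. Multiplying by $\Theta$ gives $\|\hat\theta_j-\theta_j\|_\infty\le2M^2r$. ∎

### S3. Proof of Theorem 2

Condition on the genotypes. Let $\mathbf e_i\in\mathbb R^n$ hold the errors of gene $i$, and let $S_i$ be a set of $s$ markers that determines $g_i$. For a set $S$ of $s$ markers, let $\mathcal V_S\subseteq\mathbb R^n$ consist of the vectors that are functions of those markers. Its dimension is at most $2^s$.

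Put $R=C(2^s+s\log q+\log p)$. A chi-squared tail bound and a union bound over $(S,i,j)$ show that, with probability at least $1-p^{-2}/2$, the projection of every $\mathbf e_j$ onto every $\mathcal V_S+\mathcal V_{S_i}$ has squared length at most $R$.

Let $\mathbf z_i$ be the fitted mean vector of gene $i$ minus the true one. Least squares gives $\|\mathbf z_i\|_2^2\le2\mathbf z_i'\mathbf e_i$. Hence $\|\mathbf z_i\|_2\le2R^{1/2}$ and $|\mathbf z_i'\mathbf e_j|\le2R$. The residual cross-product therefore differs from $\mathbf e_i'\mathbf e_j$ by at most $8R$.

By Bernstein's inequality, $\max_{i,j}|\mathbf e_i'\mathbf e_j/n-\sigma_{ij}|\le C\{(\log p/n)^{1/2}+\log p/n\}$ with probability at least $1-p^{-2}/2$. The last paragraph of S2 completes the proof. ∎

### S4. A least favorable family

In S4 and S5, constants depend only on $K$ unless stated otherwise. We need moment-matching distributions that are functions of finitely many fair signs, so their weights must be dyadic.

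**Lemma 2.** *There are an integer $b$ and functions $F_0,F_1:\{-1,1\}^b\to\mathbb R$, each with at most $K$ values, such that for uniform $\zeta$ the variables $W_0=F_0(\zeta)+Z$ and $W_1=F_1(\zeta)$ have mean zero and equal moments up to order $2K-1$.*

*Proof.* For $K=1$, take $F_0=F_1=0$. Let $K\ge2$.

The Gauss–Hermite distribution has $K$ distinct atoms and positive weights, and it matches the moments of $Z$ up to order $2K-1$. At this point, the map from atoms and weights to the moments of orders $0,\ldots,2K-1$ has a nonsingular Jacobian, namely a confluent Vandermonde matrix with rescaled columns. Every nearby moment vector is therefore matched by atoms $u_j$ and positive weights $w_j$ that depend smoothly on it.

Let $G_j$ be the polynomial of degree at most $2K-1$ with $G_j(u_k)=1\{j=k\}$ and $G_j'(u_k)=0$. If the moment functional has derivative $\dot m$ along a path, then $\dot w_j=\dot m(G_j)$.

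Apply this to the convolution of $\mathcal N(0,1)$ with the distribution $\mu_{\omega,t}$ that puts mass $\omega$ at each of $t_1,\ldots,t_{K-1}$ and the remaining mass at zero. For small $\omega>0$,

$$
\partial w_j/\partial t_k=\omega\,(e^{\partial^2/2}G_j)'(t_k).
$$

At $\omega=0$, the polynomials $1,G_1,\ldots,G_{K-1}$ are linearly independent. Hence so are the $(e^{\partial^2/2}G_j)'$ with $j<K$, and we can choose $t$ so that the matrix of their values at $t_1,\ldots,t_{K-1}$ is nonsingular.

By continuity, for a small dyadic $\omega>0$ the map $t\mapsto(w_1,\ldots,w_{K-1})$ is a local diffeomorphism at this $t$. Its image therefore contains a dyadic vector. For that value of $t$, all weights of $\mu_{\omega,t}$ and of the matching distribution are multiples of some $2^{-b}$. Realize these two distributions by $F_0$ and $F_1$, and subtract their common mean. ∎

Divide the genes into $J=\lfloor p/2\rfloor$ pairs. A leftover gene is an independent standard normal. Pair $l$ is driven by a vector $\zeta_l\in\{-1,1\}^b$, and the errors of different pairs are independent. With $\mathbf 1=(1,1)'$, a pair has one of two types:

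- *type 0:* mean $\tau F_0(\zeta_l)\mathbf 1$ and error covariance $I+\tau^2\mathbf 1\mathbf 1'$;
- *type 1:* mean $\tau F_1(\zeta_l)\mathbf 1$ and error covariance $I$.

In model $j$, pair $j$ has type 1 and all other pairs have type 0. Set $\tau^{4K}=c_2\log p/n$ with $c_2$ small.

A type 0 pair has an edge of size $\tau^2/(1+2\tau^2)\ge\tau^2/3$, which is at least $\kappa$ for small $c_0$. A type 1 pair has no edge, so the $J$ graphs are distinct. Conditions (C1) and (C3) hold. Condition (C2) holds with $B_0=2^{(b+1)/2}$ whenever every value of $\zeta_l$ has probability at least $2^{-b-1}$.

In the *decoupled experiment*, the $\zeta_l$ are independent and uniform over pairs and subjects, and are independent of any genotypes shown to the estimator.

**Lemma 3.** *In the decoupled experiment with $j$ uniform, every estimator identifies $j$ with probability at most $1/4$.*

*Proof.* For a pair of type $\iota$, the difference of the two genes has a law that does not depend on $\iota$, and it is independent of their sum. The sum divided by $\sqrt2$ is distributed as $tW_\iota+Z_1$, with $t=\sqrt2\,\tau$. Call its density $f_\iota$, and let $\phi$ be the standard normal density.

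Jensen's inequality and $EW_0=0$ give $f_0\ge c\phi$. Expanding $f_\iota/\phi$ in Hermite polynomials gives

$$
\chi^2(f_1,f_0)\le C\int\frac{(f_1-f_0)^2}{\phi}=C\sum_{k\ge2K}\frac{t^{2k}(EW_1^k-EW_0^k)^2}{k!}\le C\tau^{4K}.
$$

The last step uses $EW_\iota^{2k}\le C^kk!$ and the smallness of $\tau$.

The Kullback–Leibler divergence of model $j$ from the model with all pairs of type 0 is thus at most $Cn\tau^{4K}$. By Fano's inequality, the success probability is at most $(Cc_2\log p+\log2)/\log J$. Since $J\ge32$, this is at most $1/4$ for small $c_2$. ∎

### S5. Proof of Theorem 3

**Part (a).** Let the $\zeta_l$ be disjoint blocks of $b$ markers. The expression data then have the law of the decoupled experiment, and Lemma 3 applies.

**Part (b).** Let $\zeta_l=\pi_l(x_1,\ldots,x_s)$, where the $\pi_l$ are independent, uniformly random functions from $\{-1,1\}^s$ to $\{-1,1\}^b$.

By the Chernoff bound, every value of every $\pi_l$ has frequency at least $2^{-b-1}$, except with probability $J2^b\exp(-2^{s-b}/8)$. This is below $1/10$ for large $C_0$, because $2^s\ge C_0\log p$. So an estimator that does not fail has average success probability at least $0.45$.

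On the other hand, the $n$ subjects have distinct genotypes on the first $s$ markers, except with probability $n^2/2^{s+1}\le1/20$. Given any such genotypes, the $\zeta_l$ are independent and uniform over pairs and subjects. By Lemma 3, the average success probability is at most $0.3$, a contradiction.

**Part (c).** Split the markers into $b$ blocks of size $q'=\lfloor q/b\rfloor$. For each pair $l$ and each $r\le b$, draw an independent uniform $k$-subset $S_{lr}$ of block $r$, and put

$$
\zeta_{lr}=\prod_{m\in S_{lr}}x_m.
$$

Each $\zeta_l$ is uniform, so every resulting model lies in $\mathcal M$ when $s\ge bk$. We choose $k$ at the end.

*Turning noisy signs into expression levels.* Fix a pair of type $\iota$. Let $\varphi$ be its error density, and let $\varphi_\zeta(y)=\varphi(y-\tau F_\iota(\zeta)\mathbf 1)$. For $\tilde\zeta\in\{-1,1\}^b$, define the signed density

$$
\psi_{\tilde\zeta}=\sum_\zeta\Big(\prod_{r=1}^b\frac{1+2\tilde\zeta_r\zeta_r}{2}\Big)\varphi_\zeta.
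$$

Its coefficients have sum one and absolute sum $2^b$. If $\tilde\zeta$ is obtained from $\zeta^*$ by flipping each sign independently with probability $1/4$, then $E\psi_{\tilde\zeta}=\varphi_{\zeta^*}$. If $\tilde\zeta$ is uniform, then $E\psi_{\tilde\zeta}=2^{-b}\sum_\zeta\varphi_\zeta$.

For small $c_3$ and small $\tau$, we have $|\varphi_\zeta/\varphi-1|\le2^{-b-1}$ on the disc $\|y\|_2\le c_3/\tau$. Hence $\varphi/2\le\psi_{\tilde\zeta}\le3\varphi/2$ on this disc. Outside it, $|\psi_{\tilde\zeta}|$ has integral at most $Ce^{-c/\tau^2}$. The normalized restriction of $\psi_{\tilde\zeta}$ to the disc is therefore a probability density within $Ce^{-c/\tau^2}$ of $\psi_{\tilde\zeta}$ in $L^1$.

We sample from this density by rejection from $\varphi$, stopping after $q$ trials. The assumptions on $n$ and $p$ give $\tau^{-2}\ge q^{1/(3Kd)}$ for large $q$. So the total variation error over all pairs and subjects is $o(1)$. The estimator reads at most $q^d$ digits, so polynomial precision suffices for these computations.

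*The reduction.* Suppose that an estimator runs in time $q^d$ and does not fail. Consider an array with $n$ rows, each consisting of a uniform $\mathbf x$ and $bJ$ signs $\tilde\zeta_{lr}$. Draw $j$ uniformly and generate expression data with the samplers above, using the types of model $j$. Run the estimator, and accept if it returns the graph of model $j$.

- If the signs are the parities $\zeta_{lr}$ with independent noise, the generated data are within $o(1)$ of model $j$ in total variation. The acceptance probability is at least $1/2-o(1)$.
- If the signs are independent and fair, the generated data are within $o(1)$ of the decoupled experiment. The acceptance probability is at most $1/4+o(1)$.

Order the $bJ$ columns of signs. Given a sparse parity instance on $q'$ variables, choose a column uniformly at random. Place the labels of the instance in that column and its covariates in the corresponding block. Generate the other markers uniformly, the earlier columns as noisy parities of fresh random sets, and the later columns as fair signs.

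By telescoping over the columns, this test has advantage at least $\{1/4-o(1)\}/(bJ)$. For large $q$, its advantage is at least $(q')^{-d'}$ and its running time is at most $(q')^{d'}$, where $d'$ depends only on $d$. Taking the $k$ that the hypothesis provides for $d'$ gives a contradiction. This proves (c) with $s_0=bk$. ∎
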